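# The Price of Local Selection for a Predefined Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that orders results by price or time must choose which items to show, and a distributed engine must decide on each item without seeing the others. We determine, up to constants, how much quality this locality costs. For independent items and any non-increasing position weights, a local rule earns a universal constant fraction of the expected quality of the best selection in hindsight. The relative loss is $O(\sqrt{\log\kappa/\kappa})$, where $\kappa$ is the ratio of the optimal quality to that of the best single item, and this rate is optimal. Neither bound depends on the list length. When items are retrieved independently, three training lists suffice to attain the rate. In contrast, the best relevance cutoff loses an unbounded factor already for DCG.

## 1. Introduction

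Product search engines and news feeds often order items by an attribute other than relevance. The system then controls only which items appear, and each item it shows pushes all later ones down. Ustimenko et al. (2019) introduced the resulting problem of *learning to select with order* (LSO). They argued that a large distributed system must use a *local* rule, which sees one item at a time, and they developed methods for training such rules.

This restriction has a cost that no training method can remove. In Table 1, item $d_1$ has relevance 2 and is always retrieved. The next item, $d_2$, has relevance 8 and is retrieved with probability $1/2$. The right decision on $d_1$ depends on $d_2$.

*Table 1.* **The cost of locality for position weights $(1,1/2)$**

| | Keep $d_1$ | Drop $d_1$ | Best in hindsight |
|---|---|---|---|
| $d_2$ absent | 2 | 0 | 2 |
| $d_2$ present | 6 | 8 | 8 |
| Expected quality | 4 | 4 | 5 |

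How large can this cost be? A global algorithm chooses among exponentially many sublists and can exploit a lucky cluster of items anywhere in the list. One might expect its advantage to grow with the list length. We show that it stays bounded.

**The paper makes four contributions:**

1. Local rules lose at most a universal constant factor, and their relative loss is $O(\sqrt{\log\kappa/\kappa})$ (Section 4).
2. Under independent retrieval, this rate can be learned from three lists in polynomial time (Section 5).
3. The rate is optimal, even for rules that see all earlier items. The constant factor is at least $5/2$ (Section 6).
4. A relevance cutoff loses at most a factor 2 for log-concave weights, but an unbounded factor for DCG (Section 2.3).

## 2. Problem Setting

### 2.1. Local vs Global Selection Algorithms

Let $X=\{1,\dots,n\}$ be a catalogue of possible items, numbered in the predefined order, with relevances $r_x>0$. Fix weights $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$. The quality of $S=\{s_1<s_2<\cdots\}$ is
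$$Q(S)=\sum_j w_jr_{s_j}.$$
Examples are DCG ($w_j=1/\log_2(j+1)$), DCG-RR ($w_j=1/j$), rank-biased precision, and their truncations.

A *global* algorithm sees the retrieved list $L\subseteq X$ and earns $Q^*(L)=\max_{S\subseteq L}Q(S)$. A *local* rule is a map $F:X\to[0,1]$. It keeps each $x\in L$ independently with probability $F(x)$, producing $L^F$. Every such rule is a mixture of deterministic ones. Since $Q$ is linear in the relevances, $r_x$ may be read as expected relevance given the item's features.

### 2.2. Problem Formulation

For a fixed query, we assume that $X$ is partitioned into *sources*, each of which independently contributes at most one item to $L$. This covers any collection of independent items with finitely supported attributes and relevances. We call the case of singleton sources *independent retrieval*. Put $p_x=\mathbb P(x\in L)>0$ and
$$\mathrm{OPT}=\mathbb E\,Q^*(L),\qquad \mathrm{LOC}=\max_F\mathbb E\,Q(L^F),$$
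$$M=w_1\,\mathbb E\max_{x\in L}r_x,\qquad \kappa=\mathrm{OPT}/M\ge1.$$
The maximum over an empty list is 0. For precision@$k$ with many comparable relevant items, $\kappa$ is of order $k$. The *price of locality* is $\mathrm{OPT}/\mathrm{LOC}$.

Some independence is necessary. Take $w=(1,0,\dots)$ and $r_x=v^x$, and let $L$ be a random prefix with $p_x=v^{-x}$. Then $\mathrm{LOC}=1$, while $\mathrm{OPT}\to n$ as $v\to\infty$.

### 2.3. Analysis

The simplest local rule is a *cutoff*, which keeps the items whose relevance exceeds a constant. Section A of the supplementary material proves the following.

**Proposition 1.**
*1) If the weights are log-concave, some cutoff earns at least $\mathrm{OPT}/2$.*
*2) For DCG and DCG-RR, there are deterministic lists on which every cutoff earns $O(\mathrm{OPT}/\log\log n)$.*

Applying part 1 to the weights $(w_1,0,\dots)$ gives $\mathrm{LOC}\ge M/2$ for all weights.

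## 3. Related Work

For a known list, Spirin et al. (2015) gave an exact quadratic dynamic program, called EQA by Ustimenko et al. (2019). Nardini et al. (2021) analysed pruning heuristics and gave faster exact and approximate algorithms. We borrow their ideas of rounding relevances geometrically and discarding items followed by many equally good ones. These algorithms are global. Ustimenko et al. compared local rules with EQA experimentally. We know of no earlier bound on this gap for general weights.

For $w=(1,0,\dots)$, our question is the classical prophet inequality, with factor 2 (Samuel-Cahn, 1984). For $k$ equal weights, a fixed threshold has relative loss $O(\sqrt{\log k/k})$ (Hajiaghayi et al., 2007). Adaptive rules remove the logarithm (Alaei, 2014), even from one sample (Azar et al., 2014). Theorem 1 covers all non-increasing weights, and Theorem 3 shows that adaptivity then no longer removes the logarithm.

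The closest recent result is due to Jiang (2026), who found the optimal ratio, about 2.317, for non-adaptive thresholds on laminar matroids. There an item's value does not depend on its position, and one can round the marginals of the hindsight optimum within a fixed polytope. Here the weight an item receives depends on the whole selection before it. In effect, the global algorithm chooses both a matroid and the item values after seeing the list. Bounding the value of that choice is our main task.

## 4. Approach

Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute.

**Theorem 1.** *For all weights and all independent sources,*
$$\mathrm{LOC}\ge\Big(1-C\sqrt{\ln(2\kappa)/\kappa}\Big)\mathrm{OPT}\qquad\text{and}\qquad \mathrm{LOC}\ge \mathrm{OPT}/C.$$

We compare both sides with a fractional problem. Normalize $w_1=1$, fix $\varepsilon\in(0,1]$, and put
$$\mu=(1+\varepsilon)p,\qquad \ell=\ln(2\kappa/\varepsilon),\qquad \Delta=\varepsilon\,\mathrm{OPT}+M\ell/\varepsilon.$$
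Write $[x]=\{1,\dots,x\}$, $\nu(A)=\sum_{x\in A}\nu_x$, $A^{>y}=\{x\in A:r_x>y\}$ and $\Xi(A)=\sum_{x\in A}(r_x-2M)^+$.

Independence and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ give, for every $A\subseteq X$,
$$\mathbb E\exp\big(\varepsilon(|L\cap A|-\mu(A))\big)\le1.\tag{1}$$
For $y\ge2M$, the probability $q$ that $L^{>y}\neq\emptyset$ is at most $1/2$. Hence $p(X^{>y})\le-\ln(1-q)\le2q$, and so
$$p(X^{>2M})\le1,\qquad \mathbb E\,\Xi(L)=\int_{2M}^\infty p(X^{>y})\,dy\le2M.\tag{2}$$

### 4.1. Fractional Selection

Given $\sigma\in\mathbb R_{\ge0}^X$, lay the items in order along the half-line, giving $x$ a segment of length $\sigma_x$. Let $\rho_\sigma(u)$ be the relevance at point $u$, with value zero after the last segment. With $w(u)=w_{\lceil u\rceil}$, define
$$\bar Q(\sigma)=\int_0^\infty w(u)\rho_\sigma(u)\,du,\qquad \Phi(\nu)=\max_{0\le\sigma\le\nu}\bar Q(\sigma).$$
This is a variant of the objective $Q^{\rm low}_{\rm smooth}$ of Ustimenko et al. (2019). A change of variables gives $\Phi(\mu)\le(1+\varepsilon)\Phi(p)$.

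**Lemma 1.** *For $0\le\sigma\le p$, the rule $F(x)=\sigma_x/\mu_x$ earns at least $(\bar Q(\sigma)-6M/\varepsilon)/(1+\varepsilon)$. In particular, $\Phi(p)\le8\,\mathrm{OPT}$.*

*Proof.* Given that $x$ is kept, its position is $Z+1$, where $Z$ counts earlier kept items from other sources. Applying (1) to the thinned list gives $\mathbb P(Z\ge\sigma([x-1])+d)\le e^{-\varepsilon d}$. Thus, for an exponential variable $D$ of mean $1/\varepsilon$,
$$(1+\varepsilon)\,\mathbb EQ(L^F)\ge\mathbb E\int w(u+1+D)\rho_\sigma(u)\,du.$$
The function $w(u)-w(u+d)$ lies in $[0,1]$ and has integral at most $d$. Splitting relevances at $2M$ and using (2), a shift by $d$ costs at most $2Md+2M$. The expected cost is therefore at most $6M/\varepsilon$. For the last claim, take $\varepsilon=1$. ∎

The next lemma is a fractional form of Corollary 1 of Ustimenko et al. (2019).

**Lemma 2.** *Among the maximizers of $\bar Q$ subject to $0\le\sigma\le\nu$ and $\sigma(X)\le K$, take one maximizing $\sum_x x\sigma_x$. If $\sigma_x>0$, $x'>x$ and $r_{x'}\ge r_x$, then $\sigma_{x'}=\nu_{x'}$. The same holds for integral selections from a list.*

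*Proof.* Otherwise, let $z<x'$ be the last item with $\sigma_z>0$ and $r_z\le r_{x'}$. Move some mass from $z$ to $x'$, or the whole item in the integral case. This weakly raises the relevance of a segment and moves it behind more relevant segments. Neither operation lowers the quality, while $\sum_xx\sigma_x$ increases. ∎

### 4.2. Comparison through Intervals

For $S\subseteq X$, put $J_x=|S\cap[x]|$ and $a_x=w_{\max(J_x,1)}$. Freezing these positions gives a linear program:
$$V_S(\nu)=\max\Big\{\sum_xa_xr_x\sigma_x:\ 0\le\sigma\le\nu,\ \ \sigma([x])\le J_x\ \text{for all }x\Big\}.$$
Every feasible $\sigma$ has mass at most $|S|$, and $\bar Q(\sigma)$ is at least its objective value.

**Lemma 3.** *Assume all $a_x>0$. Let $\delta\ge0$ be non-increasing and integrable. If $|S\cap I^{>y}|\le\nu(I^{>y})+\delta(y)$ for all intervals $I$ and all $y>0$, then*
$$Q(S)\le V_S(\nu)+w_1\int_0^\infty\delta(y)\,dy.$$
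*This does not require $w_1=1$.*

*Proof.* Take an optimal dual solution. Let $\lambda_x$ be the sum of the multipliers of the prefix constraints containing $x$, so $\lambda$ is nonnegative and non-increasing. With $g_x=(a_xr_x-\lambda_x)^+$, duality gives $V_S(\nu)=\sum_{x\in S}\lambda_x+\sum_x\nu_xg_x$. Since $Q(S)=\sum_{x\in S}a_xr_x$,
$$Q(S)-V_S(\nu)\le\sum_x(\mathbb 1_S(x)-\nu_x)g_x.$$

Put $\theta_x=\lambda_x/a_x$, $\theta_0=\infty$, $a_0=w_1$ and $h_y(x)=a_x\mathbb 1\{\theta_x<y\}$. Then $g_x=\int_0^\infty h_y(x)\mathbb 1\{r_x>y\}\,dy$. Splitting its superlevel sets into intervals writes $h_y$ as a nonnegative combination of interval indicators, with total coefficient
$$\sum_x(h_y(x)-h_y(x-1))^+=\sum_xa_x\mathbb 1\{\theta_x<y\le\theta_{x-1}\}.$$
With $\Gamma(\theta)=\int_0^\theta\delta$, the hypothesis now yields
$$Q(S)-V_S(\nu)\le\sum_xa_x\big(\Gamma(\theta_{x-1})-\Gamma(\theta_x)\big)^+.$$

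We claim that each term is at most $P_{x-1}-P_x$, where $P_x=a_x\Gamma(\theta_x)$. If $\theta_x\le\theta_{x-1}$, this follows from $a_x\le a_{x-1}$. Otherwise the term is zero, and $P_x=\lambda_x\Gamma(\theta_x)/\theta_x\le P_{x-1}$, because both $\lambda$ and $\Gamma(\theta)/\theta$ are non-increasing. The sum telescopes to at most $P_0=w_1\Gamma(\infty)$. ∎

For a fixed $B\subseteq X$, let $\delta_B(y)$ be the maximum of $|L\cap R|-\mu(R)$ over the sets $R=(B\cap I)^{>y'}$, where $y'\ge y$ and $I$ is a possibly empty interval.

**Lemma 4.** *If $p(B^{>y})\le AM/y$ for all $y>0$, then $\mathbb E\int_0^\infty\delta_B=O(M\ln(2+A)/\varepsilon)$.*

*Proof.* Fix $y$ and put $m=p(B^{>y})$. We first show that $\mathbb E\delta_B(y)=O(\ln(1+m)/\varepsilon)$. For $m\le1$, this follows from $\mathbb E\delta_B(y)\le m$.

For $m>1$, cut $B^{>y}$ into at most $2m+1$ consecutive pieces of $p$-mass at most 1. Do this once in the predefined order and once in order of relevance. Enlarging $R$ to piece boundaries adds $p$-mass at most 3 and produces one of at most $(2m+1)^3$ sets. By (1) and Jensen's inequality,
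$$\mathbb E\delta_B(y)\le6+\varepsilon^{-1}\ln\big(1+(2m+1)^3\big).$$
Now integrate over $y$. Use the hypothesis below $2M$, and use $\ln(1+m)\le m$ and (2) above it. ∎

### 4.3. Removing the Dependence on List Length

The whole catalogue may be too large for Lemma 4. We show that only the fluctuations on a few small, deterministic sets matter.

Round relevances down to powers of $1+\varepsilon$, losing at most a factor $1+\varepsilon$. The symbols $M$, $\mathrm{OPT}$ and $\kappa$ keep their original values. Both (2) and $\Phi(p)\le8\,\mathrm{OPT}$ remain valid.

For $b\ge0$, *stage $b$* consists of the $K_b\le\infty$ positions with $2^{-b-1}<w_j\le2^{-b}$. Define $Q_b$ and $Q_b^*$ using the weights of this stage, renumbered from 1 and followed by zeros. Let $\Phi_b(I)$ be the corresponding fractional optimum with supply $\mu\mathbb 1_I$ and mass at most $K_b$. Put
$$B_b(t)=\big\{x\le t:\ p(\{x'\in(x,t]:r_{x'}=r_x\})<2K_b\big\}.$$

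Suppose the items of relevance $v$ have total $p$-mass $m$. Their mass in $B_b(t)$ is at most $3\min(m,K_b)$. Selecting only these items shows that $2^{-b-1}v\min(m,K_b)\le\Phi(p)$. Summing over the geometric sequence of values $v>y$ gives
$$p\big(B_b(t)^{>y}\big)=O\big(2^b\kappa M/(\varepsilon y)\big).\tag{3}$$

**Choosing the endpoints.** Define $H_{-1}=0$ and
$$H_b(t)=\max_{0\le s\le t}\big\{H_{b-1}(s)+\Phi_b((s,t])\big\}.$$
This function is non-decreasing in $t$. When stage solutions are concatenated, each starts no later than its own stage. Hence $H_b\le\Phi(\mu)\le16\,\mathrm{OPT}$.

Group the indices $t$ by the integer part of $2^bH_b(t)/(\varepsilon\,\mathrm{OPT})$. There are $O(2^b/\varepsilon)$ groups. Write $t^+$ for the last index in the group of $t$, and set
$$B_b=\bigcup_tB_b(t^+),\qquad e_b=2^{-b}\int_0^\infty\delta_{B_b}.$$
The sets $B_b$ are deterministic. By (3) and Lemma 4,
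$$\sum_b\mathbb Ee_b=O\Big(\sum_b2^{-b}(b+\ell)M/\varepsilon\Big)=O(\Delta).\tag{4}$$

**Bounding one stage.** Take an optimal selection from $L$ that uses no position of weight zero. Let $S_b$ be its part in stage $b$. Let $t_b$ be its last item in stages $0,\dots,b$, or 0 if there is none. We claim that
$$Q_b(S_b)\le\Phi_b(I)+e_b,\qquad I=(t_{b-1},t_b^+].\tag{5}$$

Assume $S_b\neq\emptyset$. Give every item outside $B_b$ an extra unit of supply, by setting $\nu=(\mu+\mathbb 1_{X\setminus B_b})\mathbb 1_I$. Lemma 3 applies to $S_b$ with $\delta=\delta_{B_b}$. So $Q_b(S_b)-e_b$ is at most the stage optimum with supply $\nu$.

The optimizer from Lemma 2 does not use the extra supply. If it gave mass to some $x\in I\setminus B_b$, it would saturate all later items of the same relevance in $I$. These have mass at least $2K_b$, which exceeds the budget $K_b$. This proves (5).

**Summing the stages.** By (5) and the definitions of $H_b$ and $t^+$,
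$$Q_b(S_b)\le H_b(t_b)-H_{b-1}(t_{b-1})+\varepsilon2^{-b}\mathrm{OPT}+e_b.$$
Therefore $Q^*(L)\le\Phi(\mu)+2\varepsilon\,\mathrm{OPT}+\sum_be_b$. Take expectations, use (4), restore the original relevances and apply Lemma 1:
$$\mathrm{OPT}\le\Phi(p)+O(\Delta)\le\mathrm{LOC}+O(\Delta).$$

The choice $\varepsilon=\sqrt{\ln(2\kappa)/\kappa}\le1$ proves the first bound of Theorem 1. That bound implies the second when $\kappa$ exceeds an absolute constant. For smaller $\kappa$, use $\mathrm{LOC}\ge M/2$. ∎

By Lemma 2, the rule can be taken to be a non-increasing relevance threshold, randomized at equality and followed by uniform thinning.

## 5. Learning from Three Lists

Non-increasing thresholds have unbounded VC dimension, since they shatter any list of decreasing relevances. Nevertheless, a good local rule can be learned from three independent copies $L_1,L_2,L_3$ of $L$, without knowing $p$. The learner rounds relevances as in Section 4.3 and uses one list for each of three steps.

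**Stage boundaries.** Run EQA on $L_1$. Let $\eta$ be the largest power of 2 not exceeding $\varepsilon Q^*(L_1)$. Let $q_b$ be the quality earned in stage $b$, rounded down to a multiple of $2^{-b}\eta$ (zero if $L_1=\emptyset$). Starting from $\tau_{-1}=0$, let $\tau_b$ be the least $t\ge\tau_{b-1}$ with
$$Q_b^*(L_1\cap(\tau_{b-1},t])\ge q_b.$$
By induction, $\tau_b$ exists and is no later than EQA's own boundary. Put $I_b=(\tau_{b-1},\tau_b]$.

**Positions.** Let $S_b\subseteq L_2\cap I_b$ maximize $Q_b$ among sets of size at most $K_b$, breaking ties as in Lemma 2. Put $S=\bigcup_bS_b$, and define $J_x$ and $a_x$ from $S$.

**Thresholds.** Give $x$ the score $c_x=a_xr_x$. Call $T$ *feasible* if $|T\cap[x]|\le J_x$ for all $x$. These sets form a matroid. The greedy algorithm scans items by decreasing score, with fixed tie-breaking, and takes each one that preserves feasibility. Call $x$ *eligible* if greedy takes it from $L_3\cup\{x\}$, as in the matroid sampling of Karger (1998). Set $F(x)=1-3\varepsilon$ for eligible items, and $F(x)=0$ otherwise.

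**Theorem 2.** *Under independent retrieval, for every $\varepsilon\in(0,1/3]$, this polynomial-time learner satisfies*
$$\mathbb EQ(L^F)\ge(1-C\varepsilon)\,\mathrm{OPT}-\frac{CM}{\varepsilon}\ln\frac{2\kappa}{\varepsilon},$$
*where the expectation includes the training lists.*

See Section B of the supplementary material for the proof. Knowing $\kappa$ within a constant factor suffices to choose $\varepsilon$ and obtain the rate of Theorem 1.

## 6. Lower Bounds

A *sequential* rule decides irrevocably on each item after seeing it and all earlier items. Every local rule is sequential.

**Theorem 3.** *The following hold under independent retrieval.*
*1) There are instances with log-convex weights and $\mathrm{OPT}/\mathrm{LOC}$ arbitrarily close to $5/2$ or larger.*
*2) There are instances with $\kappa\to\infty$ on which every sequential rule has relative loss $\Omega(\sqrt{\ln\kappa/\kappa})$.*

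The proof is in Section C of the supplementary material. Part 1 shows that the classical factor 2, valid for log-concave weights, fails for log-convex ones.

## 7. Conclusions

For independent items, the price of locality is bounded over all non-increasing position weights. The worst-case relative loss has order $\sqrt{\log\kappa/\kappa}$, and three training lists attain it under independent retrieval. We did not optimize the constants, and the exact worst-case price remains open. So do learning under general sources and the case of non-additive measures such as ERR.

## References

Alaei, S. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

Azar, P. D., Kleinberg, R., and Weinberg, S. M. Prophet inequalities with limited information. In *SODA*, 2014.

Boucheron, S., Lugosi, G., and Massart, P. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 2000.

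Hajiaghayi, M. T., Kleinberg, R., and Sandholm, T. Automated online mechanism design and prophet inequalities. In *AAAI*, 2007.

Jiang, T. Optimal non-adaptive prophet inequalities for laminar matroids. arXiv:2612.10729, 2026.

Karger, D. R. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 1998.

Kleinberg, R. and Weinberg, S. M. Matroid prophet inequalities. In *STOC*, 2012.

Nardini, F. M., Trani, R., and Venturini, R. Fast filtering of search results sorted by attribute. *ACM Transactions on Information Systems*, 2021.

Samuel-Cahn, E. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 1984.

Spirin, N. V., Kuznetsov, M., Kiseleva, J., Spirin, Y. V., and Izhutov, P. A. Relevance-aware filtering of tuples sorted by an attribute value via direct optimization of search quality metrics. In *SIGIR*, 2015.

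Ustimenko, A., Vorobev, A., Gusev, G., and Serdyukov, P. Learning to select for a predefined ranking. In *ICML*, 2019.

## Supplementary Material

### A. Proof of Proposition 1

Normalize $w_1=1$ and write $W(m)=\sum_{j\le m}w_j$.

**Part 1.** We adapt the balanced-threshold argument of Samuel-Cahn (1984) and Kleinberg & Weinberg (2012). Choose $\theta$ with
$$\theta W(n)=U:=\sum_xp_x(r_x-\theta)^+.$$
Then $\mathrm{OPT}\le\theta W(n)+U=2U$.

Let $Z=|L^{>\theta}|$. A kept item is preceded only by items from other sources, so its expected weight is at least $\mathbb Ew_{Z+1}$. Log-concavity gives $w_{z+j}\le w_{z+1}w_j$. The cutoff therefore earns at least
$$\theta\,\mathbb EW(Z)+U\,\mathbb Ew_{Z+1}=\theta\,\mathbb E\big[W(Z)+w_{Z+1}W(n)\big]\ge\theta\,\mathbb EW(Z+n)\ge U.$$

**Part 2.** Put $k_0=0$ and $k_i=2^{2^i}$ for $i\ge1$. Let block $A_i$ contain $k_i$ items of relevance $1/W(k_i)$. Consider the list $A_m,\dots,A_1,A_1,\dots,A_m$, so that $m=\Theta(\log\log n)$.

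Taking $k_i-k_{i-1}$ items from the second copy of each $A_i$ earns $\sum_i(1-W(k_{i-1})/W(k_i))=\Omega(m)$ for both measures. A nonempty cutoff keeps $A_l,\dots,A_1,A_1,\dots,A_l$ for some $l$. It earns at most
$$1+2w_{k_l}\sum_{i\le l}\frac{k_i}{W(k_i)}\le1+2\sum_{i\le l}\frac{w_{k_l}}{w_{k_i}}=O(1).\qquad∎$$

### B. Proof of Theorem 2

We use the notation of Section 4 and show that each step loses $O(\Delta)$.

**Stage boundaries.** Let $\hat Q_b$ be $Q_b^*$ with relevances clipped at $2M$. Put $f_b(I)=\mathbb E\hat Q_b(L\cap I)\le\mathrm{OPT}$ and $u_b=2^{1-b}M$.

We use the following inequality of Boucheron et al. (2000). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\mathbb Ee^{\varepsilon Z}\le\exp((e^\varepsilon-1)\mathbb EZ)$. This applies to $Z=\hat Q_b(L\cap I)/u_b$, because deleting an item from an optimal selection loses at most its own term.

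Let $\eta_0$ be the largest power of 2 not exceeding $\varepsilon M$. For a fixed $k\in\mathbb Z_{\ge0}^b$, let $s(k)$ be the boundary $\tau_{b-1}$ produced by the targets $k_i2^{-i}\eta_0$, $0\le i<b$. Set $s(k)=n$ if some target is not reached. This is a stopping time for revealing $L_1$ in order. Define
$$Y_{b,k}=\max_{t\ge s(k)}\Big\{\hat Q_b(L_1\cap(s(k),t])-(1+\varepsilon)f_b((s(k),t])\Big\}.$$

Condition on $s(k)$, which leaves the law of the later items unchanged. Group the indices $t$ by $\lfloor f_b((s(k),t])/u_b\rfloor$. There are at most $2^{b+1}\kappa$ groups, and passing to the last index of a group lowers the expression in braces by at most $2u_b$. Hence $\mathbb E\exp(\varepsilon Y_{b,k}/u_b)\le2^{b+2}\kappa$. The numbers $\pi(k)=\prod_i((k_i+1)(k_i+2))^{-1}$ sum to 1, so Jensen's inequality gives
$$\mathbb E\sup_k\big(\varepsilon Y_{b,k}/u_b+\ln\pi(k)\big)^+\le\ln(1+2^{b+2}\kappa).$$

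On the event $\mathcal E=\{Q^*(L_1)\ge M\}$, $\eta$ is a multiple of $\eta_0$. The learner's first $b$ targets then correspond to a vector $k(b)$ with
$$-\ln\pi(k(b))\le2b\ln\big(2+2^bQ^*(L_1)/(\varepsilon M)\big).$$
By Jensen's inequality again, $\mathbb E[Y_{b,k(b)};\mathcal E]=O((b+1)^2\ell u_b/\varepsilon)$. These bounds sum to $O(\Delta)$. On $\mathcal E$,
$$(1-2\varepsilon)Q^*(L_1)\le\sum_bq_b\le(1+\varepsilon)\sum_bf_b(I_b)+2\,\Xi(L_1)+\sum_bY_{b,k(b)}.$$
Outside $\mathcal E$ we have $Q^*(L_1)<M$. Therefore
$$\mathbb E\sum_bQ_b(S_b)\ge\mathbb E\sum_bf_b(I_b)\ge\mathrm{OPT}-O(\Delta).\tag{6}$$

**Positions.** Condition on $L_1$, fix a nonempty stage $b$, and put $B=B_b(\tau_b)$. For $x\in I_b\setminus B$, the later items of $I_b$ with the same relevance have $p$-mass $m_x\ge2K_b$. By Lemma 2, $x\in S_b$ requires that fewer than $K_b$ of them lie in $L_2$. The Chernoff bound gives $\mathbb P(x\in S_b)\le p_xe^{-m_x/8}$.

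Within one relevance class, the intervals $(m_x,m_x+p_x)$ are disjoint, so these probabilities sum to $O(1)$. Each class concerned has mass at least 2, and hence relevance at most $2M$ by (2). Summing over classes gives
$$\mathbb E\sum_{x\in S_b\setminus B}r_x=O(M/\varepsilon).$$

Apply Lemma 3 in stage $b$ with supply $\mu\mathbb 1_{I_b}$ and $\delta(y)=\delta_B(y)+|(S_b\setminus B)^{>y}|$, where $\delta_B$ is computed from $L_2$. By (3) and Lemma 4, the expected error is $O(2^{-b}(b+\ell)M/\varepsilon)$.

The sum of the stage solutions is feasible for $V_S(\mu)$. Its objective coefficients there are at least as large, since $|S_i|\le K_i$ for every $i$. Also $V_S(p)\ge V_S(\mu)/(1+\varepsilon)$. With (6), this gives
$$\mathbb EV_S(p)\ge\mathrm{OPT}-O(\Delta).\tag{7}$$

**Thresholds.** Condition on $S$ and let $\sigma$ attain $V_S(p)$. Let $G$ be the greedy subset of $L_3$, which is a feasible subset of maximum score.

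Thin $L_3$ independently to a set $T$ with marginals $\sigma_x/(1+\varepsilon)$. The sequence $\exp(\varepsilon(|T\cap[x]|-\sigma([x])))$ is a supermartingale. By the maximal inequality, $D=\max_x(|T\cap[x]|-J_x)^+$ has mean at most $1/\varepsilon$. Deleting the first $D$ items makes $T$ feasible and costs at most $2MD+\Xi(T)$. Hence
$$\mathbb E\,c(G)\ge V_S(p)/(1+\varepsilon)-O(M/\varepsilon).\tag{8}$$

Eligibility of $x$ depends only on the items of $L_3$ scanned before $x$, and $G$ consists of the eligible items of $L_3$. Thus
$$\mathbb E\,c(L^F)=(1-3\varepsilon)\,\mathbb E\,c(G).\tag{9}$$

It remains to compare scores with actual quality. Put $s=\varepsilon-\varepsilon^2$, so that $(1-3\varepsilon)(e^\varepsilon-1)\le1-e^{-s}$. Reveal the items in greedy order. For each eligible $x$, the factor $\exp(\varepsilon\mathbb 1\{x\in L^F\}-s\mathbb 1\{x\in L_3\})$ has conditional mean at most 1.

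Multiply these factors over the eligible items of the prefix $X_j=\{x:J_x\le j\}$. Since $|G\cap X_j|\le j$,
$$\mathbb E\exp\big(\varepsilon(|L^F\cap X_j|-j)\big)\le e^{-\varepsilon^2j}.$$
Summing over $j\ge0$ shows that $D'=\max_j(|L^F\cap X_j|-j)^+$ has mean at most $\varepsilon^{-1}\ln(2+\varepsilon^{-2})$.

The item $x$ in position $j$ of $L^F$ has $a_x\le w_{\max(j-D',1)}$. Moreover, $\sum_j(w_{\max(j-D',1)}-w_j)\le D'$. Splitting relevances at $2M$ gives
$$Q(L^F)\ge c(L^F)-2MD'-\Xi(L).$$
Together with (2) and (7)–(9), this proves the theorem. ∎

### C. Proof of Theorem 3

In both constructions, finitely many *top* positions are followed by positions of constant weight $\beta$. A *dust block of worth $v$* consists of $d$ items that are always present, each of relevance $v/(\beta d)$. With the other parameters fixed, let $\beta\to0$ and $\beta d\to\infty$. Dust in top positions and other items outside them then contribute $o(1)$ in total. We omit this term.

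**Part 1.** Take $w=(1,\beta,\beta,\dots)$. Round $m=1,\dots,N$ contains an item of relevance 1, present with probability $1/(N-m+1)$, followed by a dust block of worth $1/N$. A final item of relevance $N$ is present with probability $1/N$. The round of the first unit item present is uniform on $\{1,\dots,N\}$.

A global algorithm can take the final item alone when it is present. Otherwise it can take the first unit item and all later dust. So $\mathrm{OPT}\ge1+\frac32(1-1/N)$.

Consider a deterministic local rule. If it accepts no dust, it earns at most 1, since the final item has expected relevance 1. If its first accepted dust lies in round $m$, it earns at most $m/N$ from the top position and $(N-m+1)/N$ from dust. Hence $\mathrm{LOC}\le1+1/N$. Let $N\to\infty$.

**Part 2.** Let $N$ be large and even, and put $k=N^4$ and $h=N^3$. The top consists of $k$ positions of weight 2 followed by $k$ positions of weight 1. The list starts with $k$ sure items of relevance 1. Each round $m=1,\dots,N$ then contains, in order:

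- $h$ sure *high* items of relevance 2;
- $2k-h$ *random* items of relevance 1, each present with probability $1/2$;
- a dust block of worth $2h$.

Let $Z_m$ be the number of random items present in round $m$. Put $\xi_m=Z_m-(k-h/2)$ and $U=3k+2h(N+1)$. By Hoeffding's inequality, all $Z_m\le k$ except with probability $Ne^{-N^2/4}$. Qualities are $O(k)$, so the exceptional event contributes $o(1)$ and we ignore it.

For any $m$, a global algorithm can take $k-mh$ initial items, all high items through round $m$, the random items of round $m$, and all later dust. This earns at least $U-h/2+\xi_m$. By the Berry–Esseen theorem, the distribution function of each standardized $\xi_m$ is within $O(N^{-2})$ of the Gaussian one. Hence $\mathbb E\max_m\xi_m=\Omega(\sqrt{k\ln N})$, and
$$\mathrm{OPT}\ge U-h/2+\Omega(\sqrt{k\ln k}).$$

Now consider a sequential rule. Let $m$ be the round in which it selects its $2k$-th item, with $m=N$ if this never happens. Dust outside the top earns at most $2h(N-m+1)$. The top earns at most $3k+2mh-\Lambda$, where $\Lambda$ is the number of top positions that are empty or hold dust, plus the number of high items of round $m$ not placed in the first $k$ positions. So the total quality is at most $U-\Lambda$.

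Let $m^*$ be the first round whose random items are reached with more than $k-h/2$ items already selected. If there is none, put $m^*=\infty$ and $\xi_\infty=0$. There are three cases.

- If $m<m^*$, the top holds at most $k-h/2+Z_m$ items other than dust. So $\Lambda\ge h/2$.
- If $m>m^*$, fewer than $h/2$ high items of round $m$ fit in the first $k$ positions. Again $\Lambda\ge h/2$.
- If $m=m^*$, either $\Lambda\ge h$, or some high item of round $m$ lies in the first $k$ positions. In the latter case, positions $k+1,\dots,2k$ can hold only items of round $m$. Each one not holding a random item adds 1 to $\Lambda$, so $\Lambda\ge k-Z_m=h/2-\xi_m$.

In every case, $\Lambda\ge h/2-\xi_{m^*}^+$. For each $j$, the event $\{m^*=j\}$ is independent of $\xi_j$, so $\mathbb E\xi_{m^*}^+\le\sqrt k$. The rule therefore earns at most $U-h/2+\sqrt k+o(1)$.

Finally, $M=4$ and $\mathrm{OPT}=\Theta(k)$. Thus $\kappa=\Theta(k)$, and the relative loss is $\Omega(\sqrt{\ln\kappa/\kappa})$. ∎
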